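# THE PRICE OF ASSUMING COST–TRANSITION INDEPENDENCE IN CVAR-CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safety-critical control often calls for minimizing an expected performance cost under a Conditional Value-at-Risk (CVaR) constraint on a cumulative risk cost. The recent finite-sample analysis of this problem assumes that the risk cost and the next state are conditionally independent, and estimates their laws separately. We determine what these two laws guarantee when independence fails. We first show that an optimal policy of the independent model can violate the constraint by an unbounded factor, even under arbitrarily weak dependence. We then give an efficient algorithm, CVaR-OCS, that uses only the two marginal laws. Up to arbitrarily small errors, it matches the true optimal performance while inflating the threshold by $\kappa(\alpha)=\min_{k\in\mathbb N_0}\{k+2^{-k}/\alpha\}$, where $\alpha$ is the risk level. This factor is exactly optimal for every $\alpha$. We also find the exact factor for transferring a policy at every strength of dependence. Finally, two narrower tasks have smaller prices. With $L=\log(1/\alpha)$, the independent model understates the smallest feasible threshold by a worst-case factor $(\frac12+o(1))L/\log L$. For policies that ignore observed risk costs, it understates CVaR by a worst-case factor $\log_\varphi(L/\log\log L)+O(1)$, where $\varphi$ is the golden ratio.

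## 1 INTRODUCTION

In reinforcement learning (RL) for robotics or finance, a small expected cost is not enough, because rare and very costly episodes must also be controlled. The usual measure of such episodes is CVaR (Rockafellar & Uryasev, 2000). For a nonnegative random variable $Y$ and $\alpha\in(0,1)$,

$$\mathrm{CVaR}_\alpha(Y)=\min_{\nu\ge0}\Big\{\nu+\tfrac1\alpha\,\mathbb E(Y-\nu)^+\Big\},\tag{1}$$

and the $(1-\alpha)$-quantile, or Value-at-Risk (VaR), attains the minimum.

Anonymous (2027) recently gave a PAC algorithm, CVaR-PDS, for RL under a CVaR constraint. Its model assumes that the risk cost and the next state are independent given the state and action. Accordingly, it estimates a transition kernel and a cost distribution and plans with their product.

In risk-neutral RL this step is harmless, since optimal values depend only on the two marginals. For tail risk it is a real restriction. A collision causes damage and also changes the robot's state. When costs and transitions are recorded together, one can estimate their joint law. When dynamics come from a simulator and losses from a separate database, that law cannot be identified. We therefore ask:

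> *How much tail risk can be hidden in the dependence between the risk cost and the next state?*

Two difficulties arise. First, the model is wrong at every step, so a total variation argument gives errors that grow with the horizon. Second, CVaR-optimal policies react to the accumulated cost, so a wrong joint law also changes which actions they take.

We address both by letting the policy react to simulated *shadow costs*. This preserves the law of its states and actions, and reduces the problem to comparing two cost sequences with the same one-step conditional laws. Complete proofs are in the appendices.

Our contributions are as follows.

1. We show that executing the optimal policy of the independent model directly can inflate CVaR without bound. With shadow costs, dependence of strength $\theta$ inflates it by at most an explicit factor $\kappa(\alpha,\theta)$, whatever the horizon. This factor is exact among transfers that preserve the occupancy measure (Theorems 4.2 and 7.2).
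2. We design CVaR-OCS, which learns from unpaired costs and transitions. It attains the true optimal performance with threshold $\kappa(\alpha)\tau$ in place of $\tau$, up to errors $\varepsilon$. No learner with such data achieves a smaller factor (Theorems 6.1 and 7.1).
3. We determine how far the independent model can understate the smallest feasible threshold, including the leading constant (Theorem 8.1).
4. For policies that ignore observed risk costs, we determine the worst evaluation factor up to an additive constant (Theorem 8.2). The proof derives a Fibonacci recursion from a large-deviation estimate based on permanents.

## 2 RELATED WORK

**RL with CVaR.** Bäuerle & Ott (2011) augment the state with the accumulated cost. Bastani et al. (2022), Wang et al. (2023), and Chen (2026) bound regret for CVaR objectives. For CVaR constraints, Chow et al. (2018) prove local convergence, and Anonymous (2027) proves a PAC guarantee under independence. The last work feeds simulated costs to a policy in its discretization analysis, building on Bastani et al. and Wang et al. We use the same device to change the dependence structure. Our linear program adapts the extended occupancy programs of Efroni et al. (2020).

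**Risk under Model Error.** Simplifications that are valid for expectations can alter risk (Ma & Yu, 2019; Kastner et al., 2023). Pariente & Indelman (2026) bound the CVaR error of a simplified model through the distance between return distributions. Our bounds do not require these distributions to be close. Optimization and risk aggregation with known marginals are well studied in static problems (Agrawal et al., 2012; Embrechts et al., 2013). Here the unknown dependence lies within each step of a controlled process.

**Decoupling Inequalities.** Sequences with the same one-step conditional laws are called *tangent* (Hitczenko, 1988; Kwapień & Woyczyński, 1992). Our comparison of real and shadow costs uses the method of Burkholder (1984), developed at length by Osękowski (2012). When one sequence is conditionally independent, universal comparisons hold for exponential moments (de la Peña, 1994) and $L^p$ norms (Hitczenko, 1994), with sharp constants for second moments (de la Peña et al., 2026). An example going back to Talagrand shows that no single constant works for all Orlicz norms; see Hitczenko & Montgomery-Smith (1996). Theorem 8.2 gives the best constant for CVaR and nonnegative summands to within an additive $O(1)$.

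## 3 PROBLEM FORMULATION

Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, initial state $s_1$, and mean performance cost $z(s,a)\in[0,1]$. After action $a_h$, the next state $s_{h+1}$ and the risk cost $c_h\in[0,1]$ are drawn jointly from $Q(\cdot\mid s_h,a_h)$. We call $Q$ a *coupling* of its marginals, the transition kernel $P$ and the cost kernel $C$. The independent model is $Q^\otimes=P\otimes C$.

A policy may use past states, actions, risk costs, and private randomness. It is *cost-blind* if it does not use the risk costs. Let $Y=\sum_{h=1}^Hc_h$. For a policy $\pi$ run under $Q$, write $f_Q(\pi)=\mathbb E\sum_hz(s_h,a_h)$ and $\rho_Q(\pi)=\mathrm{CVaR}_\alpha(Y)$. The CVaR-constrained problem is

$$f_Q^*=\inf_\pi\{f_Q(\pi):\rho_Q(\pi)\le\tau\}.\tag{2}$$

**Definition 3.1** (Strength of Dependence)**.** For couplings $Q,Q'$ of the same marginals, let

$$d(Q,Q')=\max_{s,a}\ \operatorname*{ess\,sup}_{c\sim C(\cdot\mid s,a)}\mathrm{TV}\big(Q(\cdot\mid s,a,c),\,Q'(\cdot\mid s,a,c)\big)\in[0,1].$$

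Thus $d(Q,Q^\otimes)$ measures how much seeing the cost can change the law of the next state.

**Definition 3.2** (PAC Guarantee from Unpaired Data)**.** A learner with *unpaired data* can query any $(s,a)$. It receives independent samples of the next state, the risk cost, and a $[0,1]$-valued performance cost with mean $z(s,a)$. It is *$(K,\delta,\varepsilon)$-correct* if, whenever Eq. (2) is feasible, its output satisfies, with probability at least $1-\delta$,

$$f_Q(\pi^{\rm out})\le f_Q^*+\varepsilon\qquad\text{and}\qquad\rho_Q(\pi^{\rm out})\le K\tau+\varepsilon.$$

Some examples below use step-dependent kernels or costs above one. Adding $h$ to the state and rescaling the costs restores the stated model without changing any ratio. Logarithms are natural unless a base is shown.

## 4 SHADOW COSTS AND POLICY TRANSFER

We begin with what happens if the dependence is ignored.

**Proposition 4.1** (Failure of Direct Execution)**.** *For every $\alpha\in(0,1)$, $\theta\in(0,1]$, and $K<\infty$, there is an instance with $H=2$, $\tau>0$, and $d(Q,Q^\otimes)\le\theta$ in which the optimal policy $\pi$ for $Q^\otimes$ has $\rho_Q(\pi)>K\tau$.*

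To repair this, suppose that $\pi$ was designed for $Q'$ and the environment follows $Q$. After each transition, draw a *shadow cost* $\tilde c_h$ whose law given $(s_h,a_h,s_{h+1})$ is the one prescribed by $Q'$. Report $\tilde c_h$ to $\pi$ in place of $c_h$. Define

$$q=\frac{\theta}{1+\theta},\qquad\kappa(\alpha,\theta)=\min_{k\in\mathbb N_0}\Big\{k+\frac{q^k}{\alpha}\Big\},\qquad\kappa(\alpha)=\kappa(\alpha,1).$$

**Theorem 4.2** (Policy Transfer)**.** *Let $\theta\in(0,1]$ and $d(Q,Q')\le\theta$. For every policy $\pi$ there is a policy $\pi'$ whose state–action trajectory under $Q$ has the same law as that of $\pi$ under $Q'$, and which satisfies*

$$\rho_Q(\pi')\le\kappa(\alpha,\theta)\,\rho_{Q'}(\pi)\qquad\text{for every }\alpha\in(0,1).$$

*For $\theta=1$, the policy $\pi'$ can be chosen cost-blind and independent of $Q$.*

In particular, performance is preserved exactly. For weak dependence, $\kappa(\alpha,\theta)\le1+\theta/\alpha$, whereas a total variation argument gives an additive error of order $H^2\theta/\alpha$. For arbitrary dependence, $\kappa(\alpha)\le1+\log_2(1/\alpha)$, with equality when $1/\alpha$ is a power of two. For example, $\kappa(0.05)=5.25$.

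*Proof sketch.* Treat the VaR $\nu$ of the shadow total as a budget. Above the remaining budget, real and shadow costs have equal means. Below it, a convexity argument shows that the worst case is a rare cost equal to the whole budget. The real cost can then occur a geometric number of times before the shadow cost occurs once. □

## 5 AN EFFICIENT ALGORITHM CVAR-OCS

Theorem 4.2 allows any reference coupling $Q'$. To compete with the true optimum, we should therefore plan with the most favorable one. This gives CVaR-OCS (Optimistic Coupling with Shadow costs).

Fix a grid width $\xi$ and estimates $\hat P,\hat C,\hat z$. Introduce variables $x_h(s,y,a,s',c)\ge0$, where $y\in\xi\mathbb Z\cap[0,h-1]$ and $c\in\xi\mathbb Z\cap[0,1]$. Let $x_h(s,y,a)$ be their sum over $(s',c)$. For a VaR candidate $\nu$, the program $\mathrm{LP}(\nu)$ minimizes $\sum_{h,s,y,a}x_h(s,y,a)\hat z(s,a)$ subject to

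$$\begin{aligned}
&\textstyle\sum_ax_1(s,0,a)=\mathbb 1\{s=s_1\},\\
&\textstyle\sum_ax_{h+1}(s',y',a)=\sum_{s,a,c}x_h(s,y'-c,a,s',c),\\
&\textstyle\sum_cx_h(s,y,a,s',c)=\hat P(s'\mid s,a)\,x_h(s,y,a),\\
&\textstyle\sum_{s'}x_h(s,y,a,s',c)=\hat C(c\mid s,a)\,x_h(s,y,a),\\
&\textstyle\nu+\frac1\alpha\sum_{s,y,a,s',c}x_H(s,y,a,s',c)\,(y+c-\nu)^+\le\tau'.
\end{aligned}\tag{3}$$

The third and fourth lines fix the marginals and leave the coupling free.

**Algorithm 1** CVaR-OCS

1. **Initialization.** Set $\eta=\alpha\varepsilon/(4\kappa(\alpha)H^2)$, $\xi=\eta/2$, and $\tau'=\tau+2H^2\eta/\alpha$.
2. **Phase I: Marginal Estimation.** Query each $(s,a)$ a total of $\Theta((S+\log(SA/\delta))/\eta^2)$ times. Round the risk costs down to multiples of $\xi$, and form the empirical $\hat P,\hat C,\hat z$.
3. **Phase II: Optimistic Planning.** Solve $\mathrm{LP}(\nu)$ for each $\nu\in\xi\mathbb Z\cap[0,H]$. Keep a feasible solution $x$ with the smallest objective.
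4. **Phase III: Shadow Execution.** Return the following policy, which starts with $y_1=0$. It draws $a_h\propto x_h(s_h,y_h,\cdot)$, observes $s_{h+1}$, draws $\tilde c_h\propto x_h(s_h,y_h,a_h,s_{h+1},\cdot)$, and sets $y_{h+1}=y_h+\tilde c_h$. A draw whose weights all vanish is arbitrary.

## 6 THEORETICAL GUARANTEES OF ALGORITHM CVAR-OCS

**Theorem 6.1** (Upper Bound)**.** *For all $\alpha,\delta,\varepsilon\in(0,1)$, Algorithm 1 is $(\kappa(\alpha),\delta,\varepsilon)$-correct. It makes $\widetilde{\mathcal O}\big(S^2AH^4/(\alpha^2\varepsilon^2)\big)$ queries and runs in time polynomial in $S,A,H,1/\alpha,1/\varepsilon$, and $\log(1/\delta)$.*

The benchmark $f_Q^*$ knows the true coupling and observes every risk cost, while the output policy does neither. No Slater condition is needed. The query count assumes sampling access to each state–action pair, so it is not comparable with online episode bounds.

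*Proof sketch.* The true coupling is among those searched by Eq. (3), up to estimation error. This gives near-optimal performance. The shadow costs have the correct marginal law, so the comparison behind Theorem 4.2 bounds the real risk under every coupling. □

## 7 LOWER BOUNDS

**Theorem 7.1** (Lower Bound for Unpaired Data)**.** *Let $\alpha,\delta\in(0,1)$ and $K<\kappa(\alpha)$. There are marginals $P,C$ such that, for every learner with unpaired data, some coupling $Q$ makes Eq. (2) feasible with $\tau=1$ and gives $\Pr(\rho_Q(\pi^{\rm out})\le K)\le\delta$. This holds even if the learner knows $P$ and $C$.*

Hence $\kappa(\alpha)$ is exactly the smallest factor achievable for all $\varepsilon$. The next theorem shows that a logarithmic loss remains when the reference model is the independent one and $Q$ is known.

**Theorem 7.2** (Lower Bound for Policy Transfer)**.** *Let $\alpha\in(0,1)$, $\theta\in(0,1]$, and $K<\kappa(\alpha,\theta)$. There are an instance with $d(Q,Q^\otimes)\le\theta$ and a policy $\pi$ with $\rho_{Q^\otimes}(\pi)\le1$ such that:*

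*(a) every $\pi'$ whose state–action occupancy measure under $Q$ equals that of $\pi$ under $Q^\otimes$ has $\rho_Q(\pi')>K$;*

*(b) every $\pi'$ with $f_Q(\pi')\le f_{Q^\otimes}(\pi)$ has $\rho_Q(\pi')\ge\kappa(\alpha,\theta)-1-\theta$.*

*Proof sketch.* For Theorem 7.1, the agent chooses among branches with identical marginals. In one branch a cost ends the episode, and in the others a cost prolongs it. For Theorem 7.2, progress can occur for free in the independent model but always incurs a cost in the true one. □

## 8 TWO TASKS WITH A SMALLER PRICE

Write $L=\log(1/\alpha)$ and $\varphi=(1+\sqrt5)/2$. The suprema below range over all instances, of any size and horizon, with a nonzero denominator. The first result concerns the smallest feasible threshold $\tau^*(Q)=\inf_\pi\rho_Q(\pi)$.

**Theorem 8.1** (Risk Minimization)**.** *As $\alpha\to0$,*

$$\sup\frac{\tau^*(Q)}{\tau^*(Q^\otimes)}=\Big(\frac12+o(1)\Big)\frac{L}{\log L}.$$

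*The upper bound is achieved by cost-blind policies that do not depend on $Q$.*

The gain comes from biasing the shadow costs upward, which is allowed once performance need not be preserved. The second result concerns evaluating a fixed cost-blind policy, such as a Markov policy on the original state space.

**Theorem 8.2** (Evaluation of Cost-Blind Policies)**.** *As $\alpha\to0$,*

$$\sup\ \sup_{\pi\text{ cost-blind}}\frac{\rho_Q(\pi)}{\rho_{Q^\otimes}(\pi)}=\log_\varphi\frac{L}{\log\log L}+O(1).$$

Together with Proposition 4.1, this shows that the unbounded failure of direct execution comes from feedback on the observed costs.

*Proof sketch.* Scale the VaR of the independent model to one, and cut a costly trajectory into blocks of cost about one. The last step of one block and the whole next block together cost more than one. The independent model must therefore be unlikely to reproduce them. This forces the negative log-probability of the remaining trajectory to grow like the Fibonacci numbers as we move backward through the blocks. It can grow only until it reaches $L$. □

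## 9 CONCLUSION AND FUTURE WORK

The marginal laws of costs and transitions determine CVaR-constrained control up to an exact, horizon-free factor $\kappa(\alpha)$. CVaR-OCS attains this factor, whereas direct execution in the presence of dependence has no bounded factor.

Three questions remain. For $\theta<1$, our transfer policy uses $Q$, and we do not know the best guarantee when only $\theta$ is known. Theorem 7.2(b) leaves an additive gap of $1+\theta$ when just one performance cost must be preserved. We have also not optimized the query complexity in Theorem 6.1.

# APPENDIX

Throughout, $\mathcal F_{h-1}$ contains everything up to and including the choice of $a_h$, and $\mathbb E_{h-1}$ is the corresponding conditional expectation. Thus $c_h$ has law $C(\cdot\mid s_h,a_h)$ given $\mathcal F_{h-1}$ under every coupling. We repeatedly use the following consequence of Eq. (1):

$$|\mathrm{CVaR}_\alpha(Y)-\mathrm{CVaR}_\alpha(Y')|\le\mathbb E|Y-Y'|/\alpha.\tag{4}$$

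## A POLICY TRANSFER (PROOFS FOR SECTION 4)

### A.1 Proof of Proposition 4.1

Let $0<p\le\min(\alpha,1-\alpha)/2$ and $B=p^{-2}$. At step 1, regardless of the action, $c_1\sim\mathrm{Ber}(p)$. If $c_1=1$, the next state is $u$ with probability $\theta$. In all other cases it is $v$. Thus $P(u)=\theta p$ and $d(Q,Q^\otimes)\le\theta$.

At $v$, the risk cost is 1 and $z=0$. At $u$, action *safe* has risk cost 1 and $z=1$. Action *gamble* has $z=0$ and risk cost $0$ or $B$ with equal probabilities. Step 2 always leads to one terminal state.

Under $Q^\otimes$, every policy has $\Pr(Y=1)\ge1-2p$, so $\nu=1$ minimizes Eq. (1). Let $g_i$ be the probability that $c_1=i$ and the policy gambles at $u$. Then

$$f=\theta p-g_0-g_1,\qquad\rho=1+\frac{p+(B/2-1)g_1+(B/2-1/2)g_0}{\alpha}.$$

Let $\tau$ be the value of $\rho$ at $(g_0,g_1)=(0,\theta p^2)$, so that $\tau\le1+1/\alpha$. This point is the unique optimum, because $g_1$ has the smaller positive coefficient in $\rho$. The optimal policy therefore gambles at $u$ exactly when $c_1=1$.

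Under $Q$ it gambles with probability $\theta p$. Hence $\rho_Q\ge\mathbb EY\ge\theta/(2p)$, which tends to infinity as $p\to0$. □

### A.2 Comparison of Real and Shadow Costs

Let $G$ take values in $\mathbb N_0$, with $\Pr(G\ge k)=(1-q)q^{k-1}$ for $k\ge1$. Then $\mathbb E(G-k)^+=q^k$ for $k\in\mathbb N_0$, and so $\mathrm{CVaR}_\alpha(G)=\kappa(\alpha,\theta)$. Comparing point masses shows that every $\psi$ of linear growth satisfies

$$(1+\theta)\,\mathbb E\psi(G)=\theta\,\mathbb E\psi(G+1)+\theta\psi(0)+(1-\theta)\psi(1).\tag{5}$$

**Lemma A.1.** *Let $c_h,\tilde c_h\ge0$ be bounded and adapted, with the same law given $\mathcal F_{h-1}$. Suppose that $\Pr(c_h\ne\tilde c_h\mid\mathcal F_{h-1},c_h)\le\theta$. Let $Y,\tilde Y$ be their sums. For every $\nu\ge0$,*

$$\mathrm{CVaR}_\alpha(Y)\le\kappa(\alpha,\theta)\,\nu+\tfrac1\alpha\mathbb E(\tilde Y-\nu)^+.$$

*Proof.* Define the remaining budget $b_h=(\nu-\sum_{t<h}\tilde c_t)^+$ and the truncated costs $x_h=c_h\wedge b_h$ and $\tilde x_h=\tilde c_h\wedge b_h$. Then $b_{h+1}=b_h-\tilde x_h$. With $X=\sum_hx_h$, equality of the conditional laws gives

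$$\mathbb E(Y-X)=\mathbb E\sum_h(\tilde c_h-\tilde x_h)=\mathbb E(\tilde Y-\nu)^+.\tag{6}$$

Fix $k\in\mathbb N_0$ and set $U(y,b)=\mathbb E(y+bG-k\nu)^+$, a convex function of $(y,b)$. We show that $U(\sum_{t<h}x_t,b_h)$ is a supermartingale. At a given $(y,b)$, define for $x\in[0,b]$

$$\begin{aligned}
D_1(x)&=U(y+x,b)-U(y,b),\\
D_2(x)&=U(y,b-x)-U(y,b),\\
D_3(x)&=U(y+x,b-x)-U(y,b).
\end{aligned}$$

A convex $\psi$ satisfies $\psi(w+x-t)+\psi(w)\le\psi(w+x)+\psi(w-t)$ for $x,t\ge0$. Taking $t=\tilde xG$ gives

$$U(y+x,b-\tilde x)-U(y,b)\le D_1(x)+D_2(\tilde x).$$

In particular, $D_3\le D_1+D_2$.

Let $N=\{c_h\ne\tilde c_h\}$. The two costs have the same conditional law and agree outside $N$, so $\mathbb E_{h-1}[\mathbb 1_ND_2(\tilde x_h)]=\mathbb E_{h-1}[\mathbb 1_ND_2(x_h)]$. The expected increment of $U$ is therefore at most

$$\mathbb E_{h-1}\big[D_3(x_h)+\mathbb 1_N(D_1+D_2-D_3)(x_h)\big]\le\mathbb E_{h-1}D(x_h),$$

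where $D=(1-\theta)D_3+\theta D_1+\theta D_2$. The function $D$ is convex and $D(0)=0$. Eq. (5) with $\psi(g)=(y+bg-k\nu)^+$ gives $D(b)=0$. Hence $D\le0$ on $[0,b]$, which proves the supermartingale property.

It follows that $\mathbb E(X-k\nu)^+\le U(0,\nu)=\nu q^k$. By Eq. (6),

$$\mathbb E(Y-k\nu)^+\le\nu q^k+\mathbb E(\tilde Y-\nu)^+.$$

Use the candidate $k\nu$ in Eq. (1) and minimize over $k$. □

### A.3 Proof of Theorem 4.2

Given $(s_h,a_h,s_{h+1})$, take a maximal coupling of the conditional cost laws under $Q$ and $Q'$. The policy $\pi'$ draws $\tilde c_h$ from this coupling given $c_h$, and reports it to $\pi$. Given $\mathcal F_{h-1}$, the pair $(s_{h+1},\tilde c_h)$ has law $Q'(\cdot\mid s_h,a_h)$. By induction, the states, actions, and shadow costs have the law of $\pi$ under $Q'$.

Suppress $(s_h,a_h)$. The law of $(s_{h+1},c_h)$ restricted to $\{c_h=\tilde c_h\}$ is $\min\{Q(s'\mid c),Q'(s'\mid c)\}\,C(dc)$. Summing over $s'$ gives $\Pr(c_h\ne\tilde c_h\mid\mathcal F_{h-1},c_h)\le\theta$. Apply Lemma A.1 with $\nu$ equal to the VaR of $\tilde Y$, and use $\kappa(\alpha,\theta)\ge1$.

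For $\theta=1$ the disagreement condition is vacuous. We may then draw $\tilde c_h$ from $Q'(\cdot\mid s_h,a_h,s_{h+1})$ without looking at $c_h$ or $Q$. □

## B PAC ANALYSIS (PROOF OF THEOREM 6.1)

Apply Hoeffding's inequality to $z$ and to each subset of states, and apply the Dvoretzky–Kiefer–Wolfowitz inequality to the risk costs. With probability at least $1-\delta$, every $(s,a)$ satisfies

$$\mathrm{TV}(\hat P,P)\le\eta,\qquad|\hat z-z|\le\eta,\qquad W_1(\hat C,C)\le\xi+\eta/2=\eta,$$

where $W_1$ is the Wasserstein distance. Work on this event.

*A nearby coupling.* Draw $(s',c)\sim Q$. Draw $\hat s'$ given $s'$ from a maximal coupling of $P$ and $\hat P$, and draw $\hat c$ given $c$ from a $W_1$-optimal coupling of $C$ and $\hat C$. The law $\hat Q$ of $(\hat s',\hat c)$ is a coupling of $\hat P$ and $\hat C$.

Run the models $(Q,z)$ and $(\hat Q,\hat z)$ together in this way, with the same actions until their states first differ. They separate with probability at most $H\eta$. Hence the performance values differ by at most $H\eta+H^2\eta\le2H^2\eta$, and so do the total risk costs in $L^1$. By Eq. (4), the CVaR values differ by at most $2H^2\eta/\alpha$.

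This comparison applies to a cost-blind policy run in both models. It also turns any policy for $Q$ into a policy for $\hat Q$, which samples $(s',c)$ given $(\hat s',\hat c)$ and reports that pair.

*Optimism.* Let $\pi$ be feasible for Eq. (2). Its counterpart under $\hat Q$ has CVaR at most $\tau'$, and its VaR $\nu$ lies on the grid. The laws of $(s_h,\sum_{t<h}\hat c_t,a_h,s_{h+1},\hat c_h)$ satisfy Eq. (3). The selected objective is therefore at most $f_Q^*+2H^2\eta$.

*Execution.* Run $\pi^{\rm out}$ under $\hat Q$. By the first three lines of Eq. (3) and induction, $(s_h,y_h,a_h,s_{h+1},\tilde c_h)$ has law $x_h$. Its performance thus equals the selected objective. By the fourth line, $\tilde c_h$ has law $\hat C(\cdot\mid s_h,a_h)$ given $\mathcal F_{h-1}$. Lemma A.1 with $\theta=1$ and the fifth line give $\rho_{\hat Q}(\pi^{\rm out})\le\kappa(\alpha)\tau'$.

Since $\pi^{\rm out}$ is cost-blind, we can transfer back to $Q$:

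$$f_Q(\pi^{\rm out})\le f_Q^*+4H^2\eta,\qquad\rho_Q(\pi^{\rm out})\le\kappa(\alpha)\tau+2(\kappa(\alpha)+1)H^2\eta/\alpha.$$

Both error terms are at most $\varepsilon$. The query and time bounds follow from the choice of $\eta$ and the size of Eq. (3). □

## C LOWER BOUNDS (PROOFS FOR SECTION 7)

### C.1 Proof of Theorem 7.1

Let $z\equiv0$. The first action selects one of $n$ branches at no cost, and later actions have no effect. At each step in a branch, the cost is $\mathrm{Ber}(1/2)$ and the process enters a cost-free absorbing state with probability $1/2$.

Under the coupling $Q^i$, a cost occurs in branch $i$ exactly upon absorption, so this branch has $Y\le1$. In every other branch a cost occurs exactly when the process is not absorbed. There $Y$ has the law of $G\wedge(H-1)$ with $\theta=1$.

Suppose that a policy selects branch $i$ with probability at most $\beta$. Its total cost stochastically dominates $G\wedge(H-1)$ multiplied by an independent $\mathrm{Ber}(1-\beta)$ variable. Eq. (4) and $\mathbb EG=1$ give

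$$\rho_{Q^i}\ge\kappa(\alpha)-(\beta+2^{1-H})/\alpha.$$

Choose $\beta$ and $H$ so that the right side exceeds $K$.

Every policy gives probability above $\beta$ to at most $1/\beta$ branches, and the law of the learner's output does not depend on $i$. For some $i$, the success probability is therefore at most $1/(\beta n)$. Take $n\ge1/(\beta\delta)$. □

### C.2 Proof of Theorem 7.2

The state is a counter starting at 0. During steps $1,\dots,T$, action *wait* does nothing and action *go* incurs a $\mathrm{Ber}(p)$ cost. Under $Q$, the counter increases by one with probability $\theta$ if this cost is 1, and is otherwise unchanged. Thus $d(Q,Q^\otimes)\le\theta$.

Let $J=s_{T+1}$ and $m=\min\{k\in\mathbb N_0:\Pr(G>k)\le\alpha\}$. The only performance cost is $\mathbb 1\{J<m\}$, charged at the final step $H=T+1$, which has no risk cost.

Let $\pi$ play *go* until the first cost and then wait, so that $Y\le1$. Under $Q^\otimes$, a *go* step incurs a cost with probability $p$, and gives a free increment with probability $\theta p(1-p)$. The share of free increments among these two events tends to $q$ as $p\to0$. Letting $T\to\infty$ and then $p\to0$, we obtain

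$$\liminf\Pr(J\ge j)\ge q^j,\qquad\liminf\mathbb E(J-k)^+\ge\sum_{j>k}q^j=\theta q^k.\tag{7}$$

Under $Q$, reaching counter value $k$ costs at least $k$. Every policy therefore satisfies

$$\mathbb E(Y-k)^+\ge\mathbb E\sum_{h\le T}c_h\mathbb 1\{s_h\ge k\}=\frac1\theta\,\mathbb E(J-k)^+.\tag{8}$$

Since $Y$ is integer-valued, the minimum in Eq. (1) is attained at an integer $k$.

For (a), equal occupancy measures give equal laws of $J$. For small $p$ and large $T$, Eqs. (7) and (8) give $k+\mathbb E(Y-k)^+/\alpha>K$ for each of the finitely many $k\le K$. The same inequality is trivial for $k>K$.

For (b), the inequality $(1-q)q^m=\Pr(G>m)\le\alpha$ gives $\kappa(\alpha,\theta)\le m+1+\theta$. It therefore suffices to show $\rho_Q(\pi')\ge m$, and we may assume $m\ge1$. Then $q^m/\theta=\Pr(G\ge m)>\alpha$. For small $p$ and large $T$, Eq. (7) and the performance requirement force $\Pr(J\ge m)\ge\alpha\theta$ under $\pi'$. Eq. (8) gives $\mathbb E(Y-k)^+\ge\alpha(m-k)^+$ for every $k$, so $\rho_Q(\pi')\ge m$. □

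## D RISK MINIMIZATION (PROOF OF THEOREM 8.1)

*Upper bound.* Fix a policy $\pi$, and let $\nu$ be its VaR under $Q^\otimes$. If $\nu=0$, Lemma A.1 shows that the cost-blind policy of Theorem 4.2 loses nothing. Otherwise rescale so that $\nu=1$. Write $\rho_{Q^\otimes}(\pi)=1+\mathcal E/\alpha$, where $\mathcal E$ is the expected excess over 1.

Set $M=L/(2\log L)$, $r=M/\log M$, and $\bar M=rM$. Take $\alpha$ small enough that $M\ge3$, so that $1<r\le M$. We use $b_h,x_h,\tilde x_h,X$ as in Lemma A.1.

Define the shadow costs recursively. Call step $h$ *early* if $Z_1\cdots Z_{h-1}<r$, and *late* otherwise. Let $M_h=M$ at early steps and $M_h=\bar M$ at late steps. Conditionally independently of $(s_{h+1},c_h)$, draw

$$\tilde c_h\sim\frac{M_h^{c\wedge b_h}}{Z_h}\,C(dc\mid s_h,a_h),\qquad Z_h=\int M_h^{c\wedge b_h}\,C(dc\mid s_h,a_h)\ge1,$$

and report it to $\pi$. The resulting policy is cost-blind and does not depend on $Q$.

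The law of the states, actions, and shadow costs has density $\prod_hM_h^{\tilde x_h}/Z_h$ with respect to the law of $\pi$ under $Q^\otimes$. Since $\sum_h\tilde x_h\le1$, this density is at most $M$ if all steps are early, and at most $\bar M/r=M$ otherwise. Hence

$$\mathbb E(Y-X)=\mathbb E\sum_h\int(c-b_h)^+\,C(dc\mid s_h,a_h)\le M\mathcal E.$$

Next let $\bar Z_h=\mathbb E_{h-1}\bar M^{x_h}$ and $\gamma=(\bar M-1)/(M-1)\in[1,2r]$. For $x\in[0,1]$, the number $\bar M^x$ is a convex function of $M^x$, so $\bar M^x\le1+\gamma(M^x-1)$. At an early step this gives $\bar Z_h\le1+\gamma(Z_h-1)\le Z_h^\gamma$. Bounding the last early factor by $\bar M$, we obtain

$$\prod_{h\text{ early}}\bar Z_h\le r^\gamma\bar M\le e^{2M}\bar M.$$

At a late step, conditional independence gives $\mathbb E_{h-1}\bar M^{x_h-\tilde x_h}=Z_h\cdot Z_h^{-1}=1$. Therefore

$$\mathbb E\Big[\prod_{h\text{ early}}\frac{\bar M^{x_h}}{\bar Z_h}\prod_{h\text{ late}}\bar M^{x_h-\tilde x_h}\Big]=1,$$

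and so $\mathbb E\bar M^X\le e^{2M}\bar M^2$. Jensen's inequality on the upper $\alpha$-tail gives $\mathrm{CVaR}_\alpha(X)\le\log(\mathbb E\bar M^X/\alpha)/\log\bar M$. By Eq. (4),

$$\mathrm{CVaR}_\alpha(Y)\le2+\frac{L+2M}{\log\bar M}+M\frac{\mathcal E}{\alpha}.$$

Since $\log\bar M=(2-o(1))\log L$, the right side is at most $(1+o(1))M\rho_{Q^\otimes}(\pi)$.

*Lower bound.* Let $H=n=\lfloor L/(2\log L)\rfloor$ and $p=\alpha^{1/n}\le L^{-2}$. The states are $0,\dots,n$ and a cost-free absorbing state, and the process starts at 0. There are two actions at each $j<n$:

- *Continue* moves to $j+1$ at cost 1 with probability $p$, and otherwise leads to absorption at cost 0.
- *Quit* leads to absorption and incurs a penalty $n$ with probability $p^{n-j}$.

By backward induction, from state $j$ every policy reaches $n$ or pays the penalty with probability $p^{n-j}$. Under $Q$, both outcomes give $Y\ge n$. Since $p^n=\alpha$, we have $\tau^*(Q)\ge n$.

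Under $Q^\otimes$, continue until the first cost and then quit. This policy quits at state $j$ with probability at most $p^{j+1}$. Hence $\mathbb E(Y-1)^+\le\sum_{j<n}p^{j+1}p^{n-j}n=n^2p\alpha$, and $\tau^*(Q^\otimes)\le1+n^2p=1+o(1)$. □

## E EVALUATION OF COST-BLIND POLICIES (PROOF OF THEOREM 8.2)

Let $(c_h)$ be a bounded nonnegative adapted sequence, and let $\mu_h$ be the law of $c_h$ given $\mathcal F_{h-1}$. Given $\mathcal G=\mathcal F_H$, draw independent variables $e_h\sim\mu_h$, and put $\tilde Y=\sum_he_h$. A cost-blind policy has the same state–action law under all couplings. If $(c_h)$ are its costs under $Q$, then $\tilde Y$ has the law of its total cost under $Q^\otimes$. Below, $K_0,K_1,K_2$ are absolute constants.

### E.1 Reproducing a Realized Sum

We use the theorem of Egorychev (1981) and Falikman (1981): every $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$. The following consequence is a coefficient bound of the kind developed by Gurvits (2008).

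**Lemma E.1.** *Consider $n$ independent labels in $\{0,\dots,k\}$, and let $N_j$ count the labels equal to $j$. Suppose that $m_j=\mathbb EN_j$ is an integer at most $D$ for each $j\ge1$, where $D\ge1$. Then $\Pr(N_j=m_j\text{ for all }j)\ge(e\sqrt D)^{-k}$.*

*Proof.* The mean $m_0$ is also an integer. For each $j\ge0$ with $m_j>0$, take $m_j$ copies of the column $(\Pr(\text{label }i=j)/m_j)_{i\le n}$. The resulting matrix is doubly stochastic, and its permanent equals $\Pr(N=m)\prod_{j\ge0}m_j!/m_j^{m_j}$.

With $\omega(t)=t^te^{-t}/t!$ and $\omega(0)=1$, this gives $\Pr(N=m)\ge\prod_{j\ge0}\omega(m_j)/\omega(n)$. The sequence $\omega$ is decreasing, so $\omega(m_0)\ge\omega(n)$. Stirling's bound gives $\omega(m_j)\ge\omega(D)\ge1/(e\sqrt D)$ for $j\ge1$. □

The next lemma says that a realized sum is rarely one that the resampled costs are very unlikely to approach.

**Lemma E.2.** *Suppose that $c_h\in[0,1]$ and $Y\le4$. Let $\gamma\in(0,1]$, $R\ge2$, and $W=\Pr(\tilde Y\ge Y-\gamma\mid\mathcal G)$. Then*

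$$\mathbb E\frac1{\max(W,e^{-R})}\le\exp\big(K_0\gamma^{-1}\log^2(R/\gamma)\big).$$

*Proof.* Put $\epsilon=\gamma/10$, $\zeta=\epsilon^2/R$, and $D=\lceil4/\zeta\rceil$. Give label 0 to costs at most $\zeta$. Give label $j$ to costs in $(\zeta(1+\epsilon)^{j-1},\zeta(1+\epsilon)^j]$, for $1\le j\le k=\lceil\log_{1+\epsilon}(1/\zeta)\rceil$. Let $m,N\in\mathbb N_0^k$ count the nonzero labels of $(c_h)$ and $(e_h)$, respectively. Then $\sum_jm_j\le D$.

*Small costs.* Let $X,\tilde X$ be the sums of the label-0 costs in the two sequences, and let $\bar x=\mathbb E[\tilde X\mid\mathcal G]$. For $t\in[0,\epsilon]$, we have $e^t\le1+(1+\epsilon)t$ and $e^{-t}\le1-(1-\epsilon)t$. Applying these step by step with parameter $\epsilon/\zeta$, followed by Markov's inequality, gives

$$\Pr\big(X>(1+\epsilon)\bar x+\epsilon\big)\le e^{-R},\qquad\Pr\big(\tilde X<(1-\epsilon)\bar x-\epsilon\mid\mathcal G\big)\le e^{-R}.$$

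If neither event occurs and $N\ge m$ coordinatewise, then $\tilde Y\ge(1-2\epsilon)Y-2\epsilon\ge Y-\gamma$. Write $W'=\Pr(N\ge m\mid\mathcal G)$. Outside an event of probability at most $e^{-R}$, we thus have $W\ge W'-e^{-R}$ and

$$3\max(W,e^{-R})\ge W'+e^{-R}.\tag{9}$$

*Large costs.* Condition on $\mathcal G$ and set $\Lambda=R+\log(2Dk)$. For each $j\ge1$, add $2D$ independent dummy labels, each equal to $j$ with probability $e^{-\Lambda}$ and to 0 otherwise. The enlarged counts $N^+$ satisfy $\Pr(N^+\ge m\mid\mathcal G)\le W'+e^{-R}$.

Let $\Psi$ and $\Psi^+$ be the conditional log-moment generating functions of $N$ and $N^+$. Let $\lambda^*$ maximize $\lambda\cdot m-\Psi^+(\lambda)$ over $[0,\Lambda]^k$. Tilt the labels by the density $e^{\lambda^*\cdot N^+-\Psi^+(\lambda^*)}$, which keeps them independent.

If $\lambda_j^*=\Lambda$, each dummy for $j$ takes label $j$ with tilted probability above $1/2$. The tilted mean of $N_j^+$ then exceeds $D\ge m_j$, contradicting optimality. Hence $\lambda_j^*<\Lambda$. The first-order conditions show that the tilted mean is at least $m_j$, with equality if $\lambda_j^*>0$.

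Where the mean exceeds $m_j$, independently change labels $j$ to 0 with the probability that reduces it to $m_j$. By Lemma E.1, the event $\{N^+\ge m,\ \lambda^*\cdot N^+=\lambda^*\cdot m\}$ has tilted probability at least $(e\sqrt D)^{-k}$. Undoing the tilt and using $\Psi^+(\lambda^*)\ge\Psi(\lambda^*)$ gives

$$\frac1{W'+e^{-R}}\le(e\sqrt D)^k\,e^{\lambda^*\cdot m-\Psi(\lambda^*)}\le e\,(e\sqrt D)^k\sum_{\lambda\in\Gamma}e^{\lambda\cdot m-\Psi(\lambda)},$$

where $\Gamma=(D^{-1}\mathbb Z\cap[0,\Lambda])^k$. The second inequality follows by rounding $\lambda^*$ down, which lowers $\lambda\cdot m$ by at most 1 and does not increase $\Psi$.

For fixed $\lambda$, the summand is a product over $h$ of factors with conditional mean one, so it has mean one. By Eq. (9), the expectation in the lemma is at most $1+3e\big(e\sqrt D(1+D\Lambda)\big)^k$. Finally, $k=O(\gamma^{-1}\log(R/\gamma))$ and $\log(D\Lambda)=O(\log(R/\gamma))$. □

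### E.2 The Fibonacci Recursion

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. They satisfy $\varphi^{j-2}\le F_j\le\varphi^{j-1}$ and $F_1+\dots+F_j=F_{j+2}-1$.

**Lemma E.3.** *There is an absolute constant $u_0\ge3$ with the following property. Let $c_h\in[0,1]$ and $\mathcal E=\mathbb E(\tilde Y-1)^+$. For every $u\ge u_0$ and integer $n\ge2$,*

$$\Pr(Y\ge n+2)\le e^u\mathcal E+\exp(-u\varphi^{n-4}).$$

*Proof. Step 1: blocks.* We number blocks backward in time, so block $n$ comes first. Set $\gamma_i=1/(4i^2)$ and $R_i=u2^i$. Define levels by $\ell_{n+1}=0$ and $\ell_i=\ell_{i+1}+1+3\gamma_i$, so that $\ell_1\le n+2$.

Let $\sigma_i$ be the first step at which the cumulative cost reaches $\ell_i$, with $\sigma_{n+1}=0$ and $\sigma_i=\infty$ if there is no such step. Let $I_i=\{h\le H:\sigma_{i+1}<h\le\sigma_i\}$. The event $\{h\in I_i\}$ belongs to $\mathcal F_{h-1}$, and each block costs at most 4. It suffices to bound the probability of $\mathsf E=\{\sigma_1\le H\}$, on which all blocks are nonempty.

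Define

$$W_i=\Pr\Big(\sum_{h\in I_i}e_h\ge\sum_{h\in I_i}c_h-\gamma_i\ \Big|\ \mathcal G\Big),\qquad v_i=-\log\max(W_i,e^{-R_i}),$$

and $V_i=v_1+\dots+v_i$, with $V_0=0$. The variable $v_i$ is known at the end of block $i$. Apply Lemma E.2 to each block, conditionally on the history at its start. Since $\gamma_j^{-1}\log^2(R_j/\gamma_j)=O(j^4\log^2u)$, the tower property gives

$$\mathbb E\big[e^{V_i}\mid\mathcal F_{\sigma_{i+1}\wedge H}\big]\le\exp(K_1i^5\log^2u).\tag{10}$$

*Step 2: the last step of a block.* Partition $[0,1]$ into $1/\gamma_i$ bins of width $\gamma_i$. For a bin $B$, let

$$p_h(B)=1-\prod_{t\in I_i,\ t\le h}(1-\mu_t(B)).$$

This is the conditional probability that a resampled cost in block $i$ has landed in $B$ by step $h$. On $\{\sigma_i\le H\}$, let $B_i$ be the bin containing $c_{\sigma_i}$, and set

$$w_i=-\log\max\big(p_{\sigma_i}(B_i),\,W_i,\,e^{-R_i}\big)\in[0,v_i].$$

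If $w_i<R_i$, then

$$\Pr\Big(\sum_{h\in I_i}e_h\ge c_{\sigma_i}-\gamma_i\ \Big|\ \mathcal G\Big)\ge e^{-w_i}.\tag{11}$$

Let $T_h=\mathbb E[(e_1+\dots+e_h-1)^+\mid\mathcal G]$. This process is nondecreasing, $T_h$ is $\mathcal F_{h-1}$-measurable, and $\mathbb ET_H=\mathcal E$. Put $g(p)=1/\max(p,e^{-R_i})$. Since $g(p)\le1+(1-p)g(p)$,

$$T_{\sigma_i}e^{w_i}\mathbb 1\{\sigma_i\le H\}\le T_H+\sum_B\sum_{h\in I_i}\mathbb 1\{c_h\in B\}\,T_h\,(1-p_h(B))\,g(p_h(B)).$$

In each summand, everything except $\mathbb 1\{c_h\in B\}$ is $\mathcal F_{h-1}$-measurable. In expectation we may therefore replace this indicator by $\mu_h(B)$. We then use $T_h\le T_H$ and $\mu_h(B)(1-p_h(B))\le p_h(B)-p_{h-1}(B)$. Because $g$ is nonincreasing and $\int_0^1g=1+R_i$, we obtain

$$\mathbb E\big[T_{\sigma_i}e^{w_i};\ \sigma_i\le H\big]\le\Big(1+\frac{1+R_i}{\gamma_i}\Big)\mathcal E.\tag{12}$$

*Step 3: a good event.* On $\mathsf E$, let $r_i=w_i+V_{i-1}$ and $r_0=0$, so that $0\le r_i\le V_i$. Set $t_i=u-K_2i^5\log^2u$. Combine Eq. (12), Eq. (10) for $V_{i-1}$, and Markov's inequality. For $K_2$ large enough,

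$$\Pr\big(\mathsf E,\ T_{\sigma_i}e^{r_i}>\gamma_ie^{-t_i}\big)\le2^{-i}e^u\mathcal E.$$

Thus, after removing probability at most $e^u\mathcal E$ from $\mathsf E$, we have

$$T_{\sigma_i}\le\gamma_ie^{-r_i-t_i}\qquad\text{for all }1\le i<n.\tag{13}$$

*Step 4: the recursion.* Fix $1\le i<n$, and note that $r_{i+1}=w_{i+1}+v_i+V_{i-1}$. Suppose that $r_{i+1}<R_i$. Then $w_{i+1}<R_{i+1}$ and $W_i=e^{-v_i}$.

The last step of block $i+1$ and the whole of block $i$ together cost more than $1+3\gamma_i$. By Eq. (11) and conditional independence, the resampled costs in these two blocks total at least $1+\gamma_i$ with probability at least $e^{-w_{i+1}-v_i}$. Hence $T_{\sigma_i}\ge\gamma_ie^{-w_{i+1}-v_i}$, and Eq. (13) gives $w_{i+1}+v_i\ge r_i+t_i$. Since $V_{i-1}\ge r_{i-1}$, we conclude that in all cases

$$r_{i+1}\ge\min\{R_i,\ r_i+r_{i-1}+t_i\}.$$

Let $\beta_i=\sum_{j=1}^{i-1}F_{i-j}t_j$. Then $\beta_0=\beta_1=0$ and $\beta_{i+1}=\beta_i+\beta_{i-1}+t_i\le u2^i=R_i$. By induction $r_i\ge\beta_i$, and so

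$$V_n\ge\beta_n\ge u\varphi^{n-3}-K_2\varphi^n\log^2u\sum_{j\ge1}j^5\varphi^{-j}.$$

For $u\ge u_0$, with $u_0$ independent of $n$, the right side is at least $u\varphi^{n-4}+K_1n^5\log^2u$. By Eq. (10), this has probability at most $\exp(-u\varphi^{n-4})$. □

### E.3 Completing the Proof

*Upper bound.* Let $\nu$ be the VaR of $\tilde Y$. If $\nu=0$, then $\mathrm{CVaR}_\alpha(Y)\le\mathbb EY/\alpha=\mathrm{CVaR}_\alpha(\tilde Y)$. Otherwise rescale so that $\nu=1$, and write $\mathrm{CVaR}_\alpha(\tilde Y)=1+\mathcal E/\alpha$ with $\mathcal E=\mathbb E(\tilde Y-1)^+$.

Define

$$J_h=\sum_{t\le h}\mathbb E_{t-1}(c_t\wedge1),\qquad c_h'=(c_h\wedge1)\,\mathbb 1\{J_{h-1}<1\},\qquad Y'=\sum_hc_h'.$$

Since $J_H\le\mathbb E[\tilde Y\mid\mathcal G]$, Jensen's inequality gives

$$\mathbb E(Y-Y')\le\mathbb E\sum_h(e_h-1)^++\mathbb E(J_H-1)^+\le2\mathcal E.$$

The conditional means of the $c_h'$ sum to at most 2, and their partial sums overshoot any level by at most 1. Hence $\mathbb E(Y'-n-2)^+\le3\Pr(Y'\ge n+2)$.

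The resampled version of $(c_h')$ is dominated by $(e_h)$. Applying Lemma E.3 to $(c_h')$ therefore gives

$$\mathrm{CVaR}_\alpha(Y)\le n+2+\frac3\alpha\exp(-u\varphi^{n-4})+(3e^u+2)\frac{\mathcal E}{\alpha}.$$

Choose $u=\log(\frac13\log L)$ and $n=4+\lceil\log_\varphi(L/u)\rceil$. For small $\alpha$, we have $u\ge u_0$ and $3e^u+2=\log L+2\le n+5$. The right side is then at most $(n+5)(1+\mathcal E/\alpha)$, and $n=\log_\varphi(L/\log\log L)+O(1)$.

*Lower bound.* We use nested rare events, in the spirit of Talagrand's example. Let $n$ be the largest integer with $3\varphi^{n+1}\log n\le L$, so that $n=\log_\varphi(L/\log\log L)+O(1)$. Put $\epsilon=\alpha^{1/(F_{n+2}-1)}\le n^{-3}$ and $p_i=\epsilon^{F_i}$. Then $p_1\cdots p_n=\alpha$.

Consider an uncontrolled chain with stages $n,n-1,\dots,1$, in this order. At stage $i$ it survives and pays 1 with probability $p_i$, and is otherwise absorbed at no cost. Since $\Pr(Y=n)=\alpha$, we have $\rho_Q=n$.

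Under $Q^\otimes$, two stages $i>j$ both incur a cost with probability

$$p_ip_j\prod_{t>j}p_t=\frac{\alpha\,p_i}{\prod_{t<j}p_t}=\alpha\,\epsilon^{F_i-F_{j+1}+1}\le\alpha\epsilon.$$

Because $(\tilde Y-1)^+\le\binom{\tilde Y}2$, it follows that $\rho_{Q^\otimes}\le1+n^2\epsilon\le1+1/n$. The ratio is therefore at least $n-1$. □
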